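\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\def\R{\mathbb R}\def\N{\mathbb N}\def\E{\mathbb E}
\def\Cc{\mathcal C}\def\Dc{\mathcal D}\def\Ec{\mathcal E}
\def\Lc{\mathcal L}\def\Sc{\mathcal S}\def\Tc{\mathcal T}
\def\eps{\varepsilon}

\title{Dependence of Policy Iteration on the Initial Guess\\ for Entropy-Regularized Drift Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

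\begin{document}
\maketitle

\begin{abstract}
We determine how long a policy iteration algorithm (PIA) remembers its initial guess. The setting is discounted, entropy-regularized control of the drift of a uniformly elliptic diffusion with bounded $C^1$ data. We impose the Lipschitz and cone conditions that make the entropy grow at most logarithmically, and two nondegeneracy conditions that hold, for instance, when the action enters the drift through a constant nonzero matrix. For every such model, the worst-case number of iterations needed to reach accuracy $\eps$ from a guess of size at most $M$, with $M$ large, is $\ln^*M+\log_2\ln(1/\eps)$ up to an additive constant, where $\ln^*$ is the iterated logarithm. The lower bound comes from running the PIA backward: for every $n$, the $n$-th iterates are dense among the subsolutions of the exploratory Hamilton--Jacobi--Bellman equation. The cone condition cannot be dropped, as a cusp in the action space can turn $\ln^*M$ into $\ln M/\ln\ln M$. In an example of optimal consumption, the worst-case count over trigonometric guesses depends on their number of modes, and not on their amplitudes or frequencies.
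\end{abstract}

\textbf{MSC (2020):} 93E20, 49M15, 35J60, 94A17.
\smallskip

\textbf{Keywords:} entropy regularization, policy iteration algorithm, iteration complexity, iterated logarithm, convex integration.

\section{Introduction}
A {\it policy iteration algorithm} (PIA) starts from a guess $v^0$ of the optimal value function. It selects the policy that would be best if the guess were right, evaluates that policy, and uses the outcome $v^1$ as the next guess. A convergence theorem says that $v^0$ is eventually forgotten. We ask exactly how long this takes.

For a standard drift control problem with bounded data and nondegenerate noise, the size of $v^0$ is irrelevant after one iteration. The running rewards of all policies share one bound, so $v^1$ and its gradient are bounded independently of $v^0$. The situation changes under the {\it entropy regularization} of Wang et al.\ \cite{WZZ}. When the actions form a continuum, a steep guess produces a concentrated Gibbs policy, whose entropy cost can be arbitrarily large. This cost enters $v^1$, which may be steep in turn.

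Huang et al.\ \cite{HWZ} control this feedback by showing that the entropy cost grows at most logarithmically in the gradient, provided that the data are Lipschitz in the action and the action space satisfies a uniform cone condition. They deduce that the PIA converges for every discount rate. They also report that its numerical behavior in a consumption problem is insensitive to $v^0$. Their work raises three questions. Is the convergence uniform over all initial guesses? If not, how does it depend on them? And is the cone condition a device of the proof, or does it affect the algorithm?

Subsequent work has concentrated on rates and on more general models. For large discount rates, Tran et al.\ \cite{TWZ} obtain an exponential rate and Ma et al.\ \cite{MWZ} a doubly exponential one; the latter also treat finite horizons. Jiao et al.\ \cite{JWYZZ} allow inexact iterations. Controlled diffusion coefficients are studied in \cite{TWZ,MWZ} and, in increasing generality, by Miao \cite{Miao}, Deng et al.\ \cite{DWYZ}, and Wang and Zhou \cite{WZ}. The results of \cite{DWYZ,WZ} use a volume form of the cone condition. All these estimates are upper bounds, and those of \cite{MWZ,DWYZ,WZ} for the regularized PIA concern a prescribed initialization. Lower bounds are known for finite Markov decision processes (see Fearnley \cite{Fearnley}), but there the model grows with the number of iterations. We know of no earlier lower bound in terms of the initial guess for a fixed diffusion model.

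In this paper, we answer the three questions. Let $N_\eps(M)$ be the largest number of iterations that a guess with $C^2$-norm at most $M$ needs to come within $\eps$ of the optimal value $V^*$. Under the Lipschitz and cone conditions, and two nondegeneracy conditions on the effect of the action (Assumptions~\ref{A:cone}--\ref{A:direction}), Theorem~\ref{thm:main} shows that
\begin{equation}\label{intro}
N_\eps(M)=\ln^*M+\log_2\ln(1/\eps)+O(1)
\end{equation}
for large $M$ and $\eps\le 1/e$. Here $\ln^*M$ is the number of times the logarithm must be applied to bring $M$ down to $1$ or less. The convergence is therefore not uniform in the initial guess, although the dependence is extremely weak: $\ln^*M\le4$ for $M\le10^{10^6}$. Formula \eqref{intro} holds for {\it each} model in the class, whatever its dimension, discount rate, and entropy weight. Only the bounded remainder and the threshold for $M$ depend on the model.

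The upper bound in \eqref{intro} is the easier half. It sharpens the recursion in the proof of \cite[Proposition 4.2]{HWZ}, which gains a logarithm every $\lfloor d/2\rfloor+2$ iterations; see also \cite[Theorem 5.1]{TWZ} for the use of the entropy bound with first-order estimates. It then invokes the local quadratic convergence familiar from Newton's method \cite{PB,MWZ}.

The lower bound cannot be obtained by merely scaling a guess up. The PIA ignores additive constants, so a large entropy cost that is nearly constant in space is forgotten at once. We need a guess whose successive logarithms all keep a large oscillation, and we find it by running the PIA {\it backward}. Given a subsolution $w$ of the Hamilton--Jacobi--Bellman (HJB) equation, we add small, steep ripples whose entropy cost matches the residual of $w$ on average. One iteration then removes the ripples and returns almost exactly to $w$. Absorbing the defect of a subsolution by oscillations is the principle of convex integration, due to Nash \cite{Nash}; see also \cite{DLS}. What is specific to the PIA is that the step can be repeated, because subtracting a constant turns the rippled function into a subsolution without changing its policy. Thus, whenever the entropy cost is unbounded uniformly in the state, the policies that can occur at iteration $n$ are dense among those that can occur at iteration $1$ (Corollary~\ref{cor:dense}).

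The cone condition does affect the algorithm. For a planar action space with one cusp, we show that $N_{1/e}(M)$ has order $\ln M/\ln\ln M$ (Proposition~\ref{prop:cusp}). This is close to the bound $O(\ln M)$, which holds for every action space.

The paper is organized as follows. Section~\ref{sec:setup} introduces the model and three basic lemmas. Section~\ref{sec:forward} proves the upper bound and shows that the quadratic order is exact on an open set of guesses. Section~\ref{sec:backward} carries out the backward construction, proves \eqref{intro}, and discusses the cusp. Section~\ref{sec:example} returns to the consumption problem of \cite{HWZ} and accounts for the robustness observed there.

\subsection{Notation}
We write $B_s(x)$ for an open ball, $\Leb$ for Lebesgue measure, $\KL$ for relative entropy, and $D$ for differentiation in $x\in\R^d$. Set $\|f\|_k:=\sum_{j\le k}\sup_{\R^d}|D^jf|$, and let $\Cc^k$ be the space of $k$ times continuously differentiable $f$ with $\|f\|_k<\infty$. The positive constants $C$ and $c$ depend only on the model and may change from line to line.

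Define $\ln^*z:=0$ for $z\le1$ and $\ln^*z:=1+\ln^*(\ln z)$ for $z>1$. This function is nondecreasing. It increases by at most a constant when $z\ge0$ is replaced by $Cz^C$ or $\exp(Cz^C)$. Results of \cite{HWZ} are numbered as in the arXiv version.

\section{The Setup and Preliminaries}\label{sec:setup}
Fix $\rho,\lambda>0$ and a Borel set $U\subset\R^\ell$ with $0<\Leb(U)<\infty$. Let $\nu$ be the uniform distribution on $U$. We are given Borel functions $b:\R^d\times U\to\R^d$, $r:\R^d\times U\to\R$, and $\sigma:\R^d\to\R^{d\times\bar d}$. The next assumption is in force throughout the paper.

\begin{Assumption}\label{A:standing}
The functions $b(\cdot,u)$, $r(\cdot,u)$, and $\sigma$ belong to $\Cc^1$, with
$\Lambda:=\sup_{u\in U}\{\|b(\cdot,u)\|_1+\|r(\cdot,u)\|_1+\|\sigma\|_1\}<\infty$.
Moreover, $a:=\sigma\sigma^\top\ge\eta_0I$ for some $\eta_0>0$.
\end{Assumption}

A relaxed control is an adapted process $\pi$ whose values are probability densities on $U$. Its state process and value are given by
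\begin{gather*}
dX_t=\Big(\int_Ub(X_t,u)\pi_t(u)\,du\Big)dt+\sigma(X_t)\,dW_t,\\
V^\pi(x):=\E_x\Big[\int_0^\infty e^{-\rho t}\int_U\big(r(X_t,u)-\lambda\ln\pi_t(u)\big)\pi_t(u)\,du\,dt\Big].
\end{gather*}
The optimal value $V^*$ is the supremum of $V^\pi$ over those $\pi$ for which the state equation has a unique strong solution and $V^\pi$ is finite. Define the Hamiltonian and the Gibbs density by
\[
H(x,y):=\lambda\ln\int_Ue^{(b(x,u)\cdot y+r(x,u))/\lambda}du,\qquad
\Gamma(x,y,u):=e^{(b(x,u)\cdot y+r(x,u)-H(x,y))/\lambda}.
\]
The HJB equation is $F[w]=0$, where
\[
F[w]:=-\rho w+\tfrac12\tr(aD^2w)+H(\cdot,Dw).
\]
We denote by $\Sc:=\{w\in\Cc^2:F[w]\ge0\}$ the set of its {\it subsolutions}.

\subsection{The Algorithm and Its Iteration Count}
Given $v^0\in\Cc^2$, the PIA sets
\[
\pi^n(x,u):=\Gamma(x,Dv^{n-1}(x),u),\qquad v^n:=V^{\pi^n},\qquad n\in\N.
\]
By \cite[Corollary 3.1]{HWZ}, which needs only Assumption~\ref{A:standing}, each $\pi^n$ is admissible, and $v^n$ belongs to $\Cc^2$ and solves
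\begin{equation}\label{eval}
-\rho v^n+\tfrac12\tr(aD^2v^n)+H(\cdot,Dv^{n-1})+H_y(\cdot,Dv^{n-1})\cdot(Dv^n-Dv^{n-1})=0 .
\end{equation}
We write $v^n=Tv^{n-1}$. Note that $T(v+t)=Tv$ for every constant $t$. For $0<\eps\le1/e$, we study
\[
n_\eps(v^0):=\inf\{n\ge1:\|V^*-v^n\|_0\le\eps\},\qquad N_\eps(M):=\sup\{n_\eps(v^0):\|v^0\|_2\le M\}.
\]

Three further assumptions will be invoked when needed. The first is \cite[Assumptions 4.1 and 4.2]{HWZ}.

\begin{Assumption}\label{A:cone}
The functions $b(x,\cdot)$ and $r(x,\cdot)$ are Lipschitz, uniformly in $x$. Every $u\in U$ is the vertex of a truncated cone of fixed opening and length that lies in $U$. When $\ell=1$, the cone is an interval of fixed length with endpoint $u$.
\end{Assumption}

The second says that, at each state, some component of the drift has no plateau as a function of the action.

\begin{Assumption}\label{A:plateau}
There are $K_0,\gamma>0$ and, for each $x$, a unit vector $\xi_x\in\R^d$ such that
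\[
\nu\big(\{u:|\xi_x\cdot b(x,u)-m|\le s\}\big)\le K_0s^\gamma\qquad\forall m\in\R,\ s>0.
\]
\end{Assumption}

The third says that one fixed direction is controlled everywhere. It is used only for the lower bound in $\eps$.

\begin{Assumption}\label{A:direction}
There are $c_0>0$ and a unit vector $\xi$ with $\Var_\nu(y\cdot b(x,\cdot))\ge c_0(\xi\cdot y)^2$ for all $x,y\in\R^d$.
\end{Assumption}

\begin{Remark}\label{rem:affine}
Let $U$ be bounded and $b(x,u)=b_0(x)+b_1(x)u$, where $|b_1(x)^\top y|\ge c|\xi\cdot y|$ for all $x,y$. Then Assumption~\ref{A:plateau} holds with $\xi_x=\xi$ and $\gamma=1$. Assumption~\ref{A:direction} holds because $\nu$ has a nonsingular covariance matrix. Any constant $b_1\neq0$ qualifies, with $\xi$ in its range, so $\ell<d$ is allowed. When $d=1$, Assumption~\ref{A:plateau} implies Assumption~\ref{A:direction}.
\end{Remark}

\subsection{Three Basic Lemmas}
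Differentiation under the integral shows that $H_y(x,y)$ is the mean of $b(x,\cdot)$ under $\Gamma(x,y,\cdot)$, and that $\lambda H_{yy}(x,y)$ is its covariance matrix. Hence $|H_y|\le\Lambda$ and $0\le H_{yy}\le CI$. Similarly, $|H_x|+|H_{xy}|\le C(1+|y|)$. Set
\begin{gather*}
\Dc(x,q,p):=H(x,q)-H(x,p)-H_y(x,p)\cdot(q-p)=\lambda\KL\big(\Gamma(x,p,\cdot)\,\|\,\Gamma(x,q,\cdot)\big),\\
\Ec(x,p):=\Dc(x,0,p),\qquad\psi(R):=\inf_{x\in\R^d}\max_{|p|\le R}\Ec(x,p).
\end{gather*}
The bounds on the derivatives of $H$ give
\begin{gather}
0\le\Dc(x,q,p)\le C\min\{|p-q|,|p-q|^2\},\qquad|\Dc_p(x,q,p)|\le C|p-q|,\label{D}\\
|\Dc(x,q,p)-\Ec(x,p)|\le2\Lambda|q|,\qquad|\Ec_x(x,p)|+|\Ec_p(x,p)|\le C(1+|p|)^2.\label{E}
\end{gather}
Since $c\le\Gamma(x,0,u)\le C$, the function $\Ec(x,p)$ differs from the entropy cost $\lambda\int_U(\Gamma\ln\Gamma)(x,p,u)\,du$ by a bounded amount.

\begin{Lemma}\label{lem:entropy}
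\begin{enumerate}[\normalfont(i)]
\item Under Assumption~\ref{A:cone}, $\Ec(x,p)\le C+\lambda\ell\ln(1+|p|)$.
\item Under Assumption~\ref{A:plateau}, $\psi(R)\ge c\ln R-C$ for all $R\ge1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) is \cite[Corollary 4.2]{HWZ}. For (ii), recall that passing to the partition $\{E,E^c\}$ does not increase relative entropy, so that
\begin{equation}\label{KL}
\KL(P\|P_0)\ge P(E)\ln\big(1/P_0(E)\big)-\ln2 .
\end{equation}
Fix $x$ and put $Z:=\xi_x\cdot b(x,\cdot)$. Let $P$ and $P_0$ have densities $\Gamma(x,R\xi_x,\cdot)$ and $\Gamma(x,0,\cdot)$. Then $dP/dP_0=e^{R(Z-m)/\lambda}$ for some $m\in\R$. With $s:=R^{-1/2}$, both $P(Z<m-s)$ and $P_0(Z>m+s)$ are therefore at most $e^{-\sqrt R/\lambda}$. For $E:=\{Z\ge m-s\}$ and $R\ge C$, we obtain $P(E)\ge1/2$. As $P_0\le C\nu$, Assumption~\ref{A:plateau} gives $P_0(E)\le CR^{-\gamma/2}$. Now apply \eqref{KL}.
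\end{proof}

For a Borel vector field $\beta$ with $|\beta|\le\Lambda$, let $\Lc_\beta z:=-\rho z+\beta\cdot Dz+\frac12\tr(aD^2z)$. Our drifts will oscillate rapidly, so it matters that the next estimate uses no regularity of $\beta$.

\begin{Lemma}\label{lem:linear}
There are $C>0$ and $\kappa\in(0,1]$, independent of $\beta$, with the following property. For every bounded Borel $f$, the equation $-\Lc_\beta z=f$ has a unique bounded solution $z=G_\beta f$ in $W^{2,2d}_{\rm loc}(\R^d)$. It is nonnegative if $f$ is, and
\begin{equation}\label{linear}
\|z\|_{C^{1,1/2}(B_1(x))}+\|D^2z\|_{L^{2d}(B_1(x))}\le C\sup_{\bar x\in\R^d}e^{-\kappa|x-\bar x|}\|f\|_{L^{2d}(B_1(\bar x))}\qquad\forall x\in\R^d.
\end{equation}
\end{Lemma}

The proof is in Appendix~\ref{sec:appendix}. Call $\omega>0$ a {\it weight} if $\omega(\bar x)\le e^{\kappa|x-\bar x|}\omega(x)$ for all $x,\bar x$. Positive combinations of $1$, $e^{-\kappa|x|}$, and $e^{\kappa|x|}$ are weights. Two consequences of \eqref{linear} are
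\begin{gather}
|f|\le\omega\ \Longrightarrow\ |G_\beta f|+|DG_\beta f|\le C\omega\qquad\text{for every weight }\omega,\label{weight}\\
\|DG_\beta f\|_0\le C\|G_\beta f\|_0^{1/3}\|f\|_0^{2/3}.\label{interp}
\end{gather}
For the latter, use $\|Dz\|_0\le C(\|z\|_0/\tau+\tau^{1/2}\|f\|_0)$ with $\tau=(\rho\|z\|_0/\|f\|_0)^{2/3}\le1$.

For $v\in\Cc^2$, put $\beta_v:=H_y(\cdot,Dv)$. Equation \eqref{eval} reads
\begin{equation}\label{T}
Tv=G_{\beta_v}\big[H(\cdot,0)-\Ec(\cdot,Dv)\big].
\end{equation}
Since $\Lc_{\beta_v}w=F[w]-H(\cdot,Dw)+\beta_v\cdot Dw$, we obtain the identity on which the paper rests:
\begin{equation}\label{key}
Tv-w=G_{\beta_v}\big[F[w]-\Dc(\cdot,Dw,Dv)\big]\qquad\forall v,w\in\Cc^2 .
\end{equation}
Taking $w=Tv$ shows that $F[Tv]=\Dc(\cdot,DTv,Dv)$. In particular, $T(\Cc^2)\subseteq\Sc$.

\begin{Lemma}\label{lem:HJB}
$V^*$ is the unique solution of $F=0$ in $\Cc^2$. There is $\theta\in(0,1)$ such that every $w\in\Sc$ satisfies $w\le Tw\le V^*$ and $\|V^*-Tw\|_0\le\theta\|V^*-w\|_0$.
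\end{Lemma}

This auxiliary result is also proved in Appendix~\ref{sec:appendix}. We write $g_n:=V^*-v^n$ for the gap after $n$ iterations. For $n\ge1$, it is nonnegative and nonincreasing in $n$. By \eqref{key} with $w=V^*$,
\begin{equation}\label{gap}
g_{n+1}=G_{\beta_{v^n}}\big[\Dc(\cdot,DV^*,Dv^n)\big],\qquad n\ge0.
\end{equation}

\section{Forward Estimates for the PIA}\label{sec:forward}
We first record that multiplicative constants do not accumulate when logarithms or exponentials are iterated.

\begin{Lemma}\label{lem:logstar}
For each $A\ge1$ there is $C_A$ such that, for any sequence $z_n\ge0$:
\begin{enumerate}[\normalfont(i)]
\item if $z_{n+1}\le A(1+\ln(1+z_n))$ for all $n$, then $z_n\le C_A$ for all $n\ge\ln^*z_0$;
\item if $z_{n+1}\le e^{Az_n}$ for all $n$, then $\ln^*z_n\le n+\ln^*z_0+C_A$ for all $n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Take $C_A\ge A(2+\ln(1+C_A))$. Let $t_0:=\max\{1,z_0\}$ and $t_{n+1}:=\max\{1,\ln t_n\}$. Induction gives $z_n\le C_At_n$, and $t_n=1$ for $n\ge\ln^*z_0$.

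(ii) The numbers $t_n:=2A\max\{1,z_n\}$ satisfy $t_{n+1}\le2Ae^{t_n/2}\le e^{t_n}$. Hence $\ln^*t_n\le n+\ln^*t_0$.
\end{proof}

\begin{Proposition}\label{prop:upper}
Let $v^0\in\Cc^2$ and $0<\eps\le1/e$.
\begin{enumerate}[\normalfont(i)]
\item We have $n_\eps(v^0)\le C\ln(2+\|Dv^0\|_0)+\log_2\ln(1/\eps)$.
\item Under Assumption~\ref{A:cone}, $n_\eps(v^0)\le\ln^*\|Dv^0\|_0+\log_2\ln(1/\eps)+C$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Put $M:=2+\|Dv^0\|_0$. By \eqref{gap}, \eqref{D}, and \eqref{weight}, we have $\|g_1\|_1\le CM$. Lemma~\ref{lem:HJB} then gives $\|g_{n+1}\|_0\le CM\theta^n$. By \eqref{interp} and Young's inequality,
\[
\|Dg_{n+1}\|_0\le C\|g_{n+1}\|_0^{1/3}\|Dg_n\|_0^{2/3}\le C\|g_{n+1}\|_0+\tfrac12\|Dg_n\|_0 .
\]
Thus $\|g_n\|_1\le CM\theta_1^n$ for all $n\ge1$, with $\theta_1<1$. The quadratic bound in \eqref{D} gives $\|g_{n+1}\|_1\le C_1\|g_n\|_1^2$ for some $C_1\ge1$. Choose $1\le n_0\le C\ln M$ with $C_1\|g_{n_0}\|_1\le1/e$. Then $\|g_{n_0+j}\|_1\le\exp(-2^j)$ for all $j\ge0$, which proves (i).

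(ii) By \eqref{T}, \eqref{weight}, and Lemma~\ref{lem:entropy} (i), there is $A\ge1$ with
\begin{equation}\label{logstep}
\|DTv\|_0\le A\big(1+\ln(1+\|Dv\|_0)\big)\qquad\forall v\in\Cc^2.
\end{equation}
Lemma~\ref{lem:logstar} (i) yields $\|Dv^n\|_0\le C$ for $n=\ln^*\|Dv^0\|_0$. Apply (i) with $v^n$ as the initial guess.
\end{proof}

To match the term $\log_2\ln(1/\eps)$, we need guesses from which the convergence is no faster than quadratic. They must fill a ball that does not depend on $\eps$, because the backward construction will reach its target only approximately. We use the logarithmic test function of Moser \cite{Moser}.

\begin{Lemma}\label{lem:moser}
If $z\in\Cc^2$, $z\ge0$, and $f:=-\Lc_\beta z\ge0$, then $\big(\int_{B_1(x)}\sqrt f\big)^2\le C\int_{B_2(x)}z$ for all $x$.
\end{Lemma}

\begin{proof}
For $\tau>0$, the function $\Phi:=\ln(z+\tau)$ satisfies
\[
\frac f{z+\tau}=\frac{\rho z}{z+\tau}-\beta\cdot D\Phi-\tfrac12\tr(aD^2\Phi)-\tfrac12|\sigma^\top D\Phi|^2 .
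\]
Take a smooth cutoff $0\le\zeta\le1$, supported in $B_2(x)$ and equal to $1$ on $B_1(x)$, with $|D\zeta|\le C$. Multiply by $\zeta^2$ and integrate the trace term by parts. Since $\|a\|_1\le C$,
\[
\int_{B_1(x)}\frac f{z+\tau}\le\int_{B_2(x)}\Big(\rho+C\zeta|D\Phi|-\frac{\eta_0}2\zeta^2|D\Phi|^2\Big)\le C .
\]
Apply the Cauchy--Schwarz inequality and let $\tau\downarrow0$.
\end{proof}

\begin{Proposition}\label{prop:quadratic}
Under Assumption~\ref{A:direction}, there are $w\in\Sc$ with $w\le V^*-2$, $\delta\in(0,1]$, and $C>0$ such that every $v^0\in\Cc^2$ with $\|v^0-w\|_1\le\delta$ satisfies
\[
\|V^*-v^j\|_0\ge\exp(-C2^j)\qquad\forall j\ge0 .
\]
\end{Proposition}

\begin{proof}
Step 1. We choose a target whose gap stays localized. By \eqref{gap}, \eqref{D}, and \eqref{weight}, there is $C_2\ge1$ such that, for all $\alpha,\mu>0$,
\[
|Dg_j|\le\alpha+\mu e^{-\kappa|x|}\ \Longrightarrow\ g_{j+1}+|Dg_{j+1}|\le C_2\big(\alpha^2+\mu^2e^{-\kappa|x|}\big).
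\]
Fix a nonzero $\varphi\in C_c^\infty(B_1(0))$ with $|D\varphi|\le e^{-\kappa}/C_2$. Let $w:=V^*-\varphi-t$, where the constant $t$ is so large that $w\in\Sc$ and $w\le V^*-2$. For $K\ge1$ to be chosen, put $\eps_j:=\exp(-K2^j)$ and $\delta:=\eps_0/C_2$. If $\|v^0-w\|_1\le\delta$, then $|Dg_0|\le(\eps_0+e^{-\kappa|x|})/C_2$, and by induction
\begin{equation}\label{local}
g_j+|Dg_j|\le\big(\eps_j+e^{-\kappa|x|}\big)/C_2\qquad\forall j\ge1 .
\end{equation}
Until $K$ is chosen, no constant depends on it.

Step 2. We derive a recursion for $m_j:=\sup_x\int_{B_1(x)}|\xi\cdot Dg_j|$. For $|y|\le\|DV^*\|_0+2$ we have $\Gamma(x,y,\cdot)\ge c$, so that $H_{yy}(x,y)\ge c\,\xi\xi^\top$ by Assumption~\ref{A:direction}. As $|Dg_j|\le2$, Taylor's formula gives $\Dc(\cdot,DV^*,Dv^j)\ge c(\xi\cdot Dg_j)^2$. By \eqref{gap} and Lemma~\ref{lem:moser},
\begin{equation}\label{mj}
m_j^2\le C\sup_x\int_{B_1(x)}g_{j+1}.
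\end{equation}
Let $L_j:=K2^{j+1}/\kappa\ge1$, so that $e^{-\kappa L_j}=\eps_{j+1}$. Given $x$, one of the points $\bar x=x\pm L_j\xi$ has $|\bar x|\ge L_j$. Sliding the unit ball from $x$ to $\bar x$ and using \eqref{local}, we get
\[
\int_{B_1(x)}g_{j+1}\le L_jm_{j+1}+\int_{B_1(\bar x)}g_{j+1}\le L_jm_{j+1}+C\eps_{j+1}.
\]
Hence $m_j^2\le C_3(L_jm_{j+1}+\eps_{j+1})$ for all $j\ge0$, with $C_3\ge1$.

Step 3. We claim that $m_j\ge3C_3L_j\eps_j$. Since $m_0\ge\int|\xi\cdot D\varphi|-Ce^{-K}$ and the integral is positive, we can fix $K$ so large that the claim holds for $j=0$. If it holds for $j$, then
\[
m_{j+1}\ge(9C_3L_j^2-1)\eps_{j+1}/L_j\ge8C_3L_j\eps_{j+1}\ge3C_3L_{j+1}\eps_{j+1}.
\]
The claim and \eqref{mj} give $\|g_{j+1}\|_0\ge c\,\eps_{j+1}$. Finally, $\|g_0\|_0\ge1$.
\end{proof}

We end the section with the continuity of $T$.

\begin{Lemma}\label{lem:stable}
Let $v,\tilde v\in\Cc^2$ have gradients bounded by $S\ge1$. If $|Dv-D\tilde v|\le\omega$ for a weight $\omega$, then $|Tv-T\tilde v|+|DTv-DT\tilde v|\le CS\omega$.
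\end{Lemma}

\begin{proof}
By \eqref{key}, $T\tilde v-Tv=G_{\beta_{\tilde v}}[\Dc(\cdot,DTv,Dv)-\Dc(\cdot,DTv,D\tilde v)]$. By \eqref{T}, $\|DTv\|_0\le CS$. The bound on $\Dc_p$ in \eqref{D} shows that the bracket is at most $CS\omega$ in absolute value, and \eqref{weight} applies.
\end{proof}

\section{Backward Iteration and the Exact Iteration Count}\label{sec:backward}
Every iterate of the PIA is a subsolution. In this section we prove an approximate converse, for any number of iterations (Theorem~\ref{thm:backward}), and deduce the main result (Theorem~\ref{thm:main}).

\subsection{The Plan}
By \eqref{key}, the equation $Tv=w$ is equivalent to
\begin{equation}\label{eikonal}
\Dc(x,Dw(x),Dv(x))=F[w](x),
\end{equation}
which is of first order in the unknown $v$. We will not solve it exactly. Given $w\in\Sc$, we proceed as follows.
\begin{enumerate}[1.]
\item Show that it suffices to solve \eqref{eikonal} on average over small cubes (Lemma~\ref{lem:osc}).
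\item Achieve this by adding one ripple to $w$ in each cube (Proposition~\ref{prop:onestep}). If the entropy grows logarithmically, slopes of size $\exp(C\|w\|_2)$ are enough.
\item Subtract a constant to return to $\Sc$, and repeat. After $n$ steps the guess is bounded by a tower of exponentials of height $n+O(1)$.
\item Aim the construction at the ball found in Proposition~\ref{prop:quadratic}.
\end{enumerate}

\subsection{One Step Backward}
Let $\mathcal Q_h$ be the partition of $\R^d$ into cubes of side $h$ with vertices in $h\mathbb Z^d$, and let $x_Q$ be the center of $Q\in\mathcal Q_h$.

\begin{Lemma}\label{lem:osc}
Let $0<h\le1$, and let $f$ be bounded with $\int_Qf=0$ for all $Q\in\mathcal Q_h$. Then $\|G_\beta f\|_1\le Ch^{1/3}\|f\|_0$, where $C$ does not depend on $\beta$.
\end{Lemma}

\begin{proof}
Assume $\|f\|_0=1$. Put $z:=G_\beta f$ and $\tau:=h^{2/3}\in[h,1]$. A subscript $\tau$ denotes convolution with a standard mollifier $\varrho^\tau$ supported in $B_\tau(0)$. We have
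\[
f_\tau(x)=\sum_Q\int_Q\big(\varrho^\tau(x-\bar x)-\varrho^\tau(x-x_Q)\big)f(\bar x)\,d\bar x .
\]
The integrands are bounded by $Ch\tau^{-d-1}$, and the cubes that contribute have total volume at most $C\tau^d$. Thus $|f_\tau|\le Ch/\tau$. By \eqref{linear}, $Dz$ oscillates by at most $C\tau^{1/2}$ on any ball of radius $\tau$. Therefore
\[
\|z-z_\tau\|_1+\|(\beta\cdot Dz)_\tau-\beta_\tau\cdot Dz_\tau\|_0\le C\tau^{1/2}.
\]
Since $a$ is Lipschitz, H\"older's inequality and \eqref{linear} also give
\[
\big|(\tr(aD^2z))_\tau-\tr(aD^2z_\tau)\big|(x)\le C\tau^{1-d}\int_{B_\tau(x)}|D^2z|\le C\tau^{1/2}.
\]
Mollifying the equation $-\Lc_\beta z=f$ now yields $|\Lc_{\beta_\tau}z_\tau|\le C(h/\tau+\tau^{1/2})\le Ch^{1/3}$. As $|\beta_\tau|\le\Lambda$, \eqref{weight} gives $\|z_\tau\|_1\le Ch^{1/3}$, and the result follows.
\end{proof}

\begin{Proposition}\label{prop:onestep}
There is $C_0$ with the following property. Let $w\in\Sc$ and $0<\delta\le1$. Suppose that $R\ge1+\|w\|_2$ and $\psi(R)\ge C_0(1+\|w\|_2)$. Then there is $v\in\Cc^2$ with
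\[
\|Tv-w\|_1\le\delta,\qquad\|v-w\|_0\le\delta,\qquad\|v\|_2\le CR^4\delta^{-3}.
\]
\end{Proposition}

\begin{proof}
Let $h:=c_1(\delta/R)^3$. The number $c_1\in(0,1]$ is chosen at the end, and until then no constant depends on it. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\chi=1$ on $[-\frac14,\frac14]^d$. For each $Q\in\mathcal Q_h$, choose $p_Q$ with $|p_Q|\le R$ and $\Ec(x_Q,p_Q)\ge\psi(R)$. Define
\[
\phi_Q(x):=\chi\Big(\frac{x-x_Q}h\Big)\,\big(p_Q-Dw(x_Q)\big)\cdot(x-x_Q).
\]
This function is supported in the interior of $Q$, and $|D^j\phi_Q|\le CRh^{1-j}$ for $j=0,1,2$.

Let $Q'$ be the cube with center $x_Q$ and side $h/2$. For $x\in Q'$,
\[
|Dw(x)+D\phi_Q(x)-p_Q|=|Dw(x)-Dw(x_Q)|\le CRh .
\]
By \eqref{E} and $R^3h\le1$, it follows that on $Q'$
\begin{equation}\label{inner}
\Dc(\cdot,Dw,Dw+D\phi_Q)\ge\Ec(x_Q,p_Q)-CR^3h-2\Lambda\|Dw\|_0\ge(C_0-C)(1+\|w\|_2).
\end{equation}
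Consider the continuous function $I_Q(t):=\int_Q\Dc(\cdot,Dw,Dw+tD\phi_Q)$ on $[0,1]$. We have $\Dc\ge0$, $\Leb(Q')=2^{-d}\Leb(Q)$, and $0\le F[w]\le C(1+\|w\|_2)$. Hence, if $C_0$ is large enough, \eqref{inner} implies
\[
I_Q(0)=0\le\int_QF[w]\le I_Q(1).
\]
Choose $t_Q\in[0,1]$ with $I_Q(t_Q)=\int_QF[w]$, and set
\[
v:=w+\sum_Qt_Q\phi_Q\in\Cc^2 .
\]
The function $f:=F[w]-\Dc(\cdot,Dw,Dv)$ has integral zero over every cube, and $\|f\|_0\le CR$ by \eqref{D}. By \eqref{key} and Lemma~\ref{lem:osc},
\[
\|Tv-w\|_1\le Ch^{1/3}R=Cc_1^{1/3}\delta .
\]
Also $\|v-w\|_0\le CRh\le Cc_1\delta$ and $\|v\|_2\le CR/h$. It remains to take $c_1$ small.
\end{proof}

\subsection{Density of the Iterates}

\begin{Theorem}\label{thm:backward}
Suppose that $\psi(R)\to\infty$ as $R\to\infty$. For all $w\in\Sc$, $0<\delta\le1$, and $n\in\N$, there is $v^0\in\Cc^2$ with
\[
\|v^0-w\|_0\le\delta\qquad\text{and}\qquad\|v^n-w\|_1\le\delta .
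\]
Under Assumption~\ref{A:plateau}, the hypothesis on $\psi$ holds, and $v^0$ can be chosen so that
\begin{equation}\label{tower}
\ln^*\|v^0\|_2\le n+\ln^*\big(\|w\|_2+1/\delta\big)+C .
\end{equation}
\end{Theorem}

\begin{proof}
Step 1. We construct $w_k\in\Sc$ and $\delta_k\in(0,1]$, starting from $w_0:=w$ and $\delta_0:=\delta$. Given $(w_k,\delta_k)$, Proposition~\ref{prop:onestep} with a large enough $R=R_k$ provides $\tilde w_{k+1}$ such that
\[
\|T\tilde w_{k+1}-w_k\|_1\le\delta_k/2,\qquad\|\tilde w_{k+1}-w_k\|_0\le\delta_k/2,\qquad\|\tilde w_{k+1}\|_2\le CR_k^4\delta_k^{-3}.
\]
Set $w_{k+1}:=\tilde w_{k+1}-\|F[\tilde w_{k+1}]\|_0/\rho$. Then $w_{k+1}\in\Sc$, $Tw_{k+1}=T\tilde w_{k+1}$, and $\|w_{k+1}\|_2\le CR_k^4\delta_k^{-3}$. Let
\[
\delta_{k+1}:=\frac{\delta_k}{C_4(1+\|w_{k+1}\|_2)}.
\]
By Lemma~\ref{lem:stable} with a constant weight, we can fix $C_4\ge2$, independent of $k$, so that every $v\in\Cc^2$ satisfies
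\[
\|v-w_{k+1}\|_1\le\delta_{k+1}\ \Longrightarrow\ \|Tv-Tw_{k+1}\|_1\le\delta_k/2\ \Longrightarrow\ \|Tv-w_k\|_1\le\delta_k .
\]
Using this for $k=n-1,\dots,0$ gives $\|T^nw_n-w\|_1\le\delta$. Now define
\[
v^0:=w+\sum_{k=0}^{n-1}(\tilde w_{k+1}-w_k).
\]
This differs from $w_n$ by a constant, so $v^n=T^nw_n$. Moreover, $\|v^0-w\|_0\le\sum_k\delta_k/2\le\delta$.

Step 2. Let Assumption~\ref{A:plateau} hold, and put $S_k:=\|w_k\|_2+1/\delta_k\ge1+\|w_k\|_2$. By Lemma~\ref{lem:entropy} (ii), we may take $R_k=e^{CS_k}$ in Step 1. The bounds there give $S_{k+1}\le e^{AS_k}$, with $A$ depending only on the model. Since $\|v^0\|_2\le S_0+S_n$, Lemma~\ref{lem:logstar} (ii) yields \eqref{tower}.
\end{proof}

\begin{Corollary}\label{cor:dense}
Suppose that $\psi(R)\to\infty$, and fix $n\in\N$.
\begin{enumerate}[\normalfont(i)]
\item The sets $T^n(\Cc^2)$ and $\Sc$ have the same closure in $\Cc^1$.
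\item For all $\phi\in\Cc^2$ and $\delta>0$, some initial guess gives $\sup_{x,u}|\pi^n(x,u)-\Gamma(x,D\phi(x),u)|\le\delta$.
\item For all $L,\delta>0$, some initial guess has $\|v^0-V^*\|_0\le\delta$ and $v^n\le V^*-L$ on $\R^d$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (i) follows from the theorem and $T(\Cc^2)\subseteq\Sc$. Part (ii) is trivial for $n=1$. For $n\ge2$, approximate the subsolution $\phi-\|F[\phi]\|_0/\rho$ by $v^{n-1}$, and note that $\Gamma$ is locally Lipschitz in $y$, uniformly in $(x,u)$. For (iii), apply the theorem to $w=V^*-L-1$ and add $L+1$ to the resulting guess.
\end{proof}

\subsection{Counting the Iterations}
We can now state the main result.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{A:standing}, \ref{A:cone}, and \ref{A:plateau} hold. There are $C$ and $M_0$, depending only on the model, such that the following holds for all $M\ge M_0$ and $0<\eps\le1/e$.
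\begin{enumerate}[\normalfont(i)]
\item We have $\ln^*M-C\le N_\eps(M)\le\ln^*M+\log_2\ln(1/\eps)+C$.
\item If Assumption~\ref{A:direction} also holds, then
\[
\big|N_\eps(M)-\ln^*M-\log_2\ln(1/\eps)\big|\le C .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} (ii). For the lower bound, take $(w,\delta)=(V^*-2,1)$ in case (i), and take $(w,\delta)$ from Proposition~\ref{prop:quadratic} in case (ii). By Theorem~\ref{thm:backward}, there is an integer $C_5$ such that, for every $n\in\N$, some $v^0$ satisfies $\|v^n-w\|_1\le\delta$ and $\ln^*\|v^0\|_2\le n+C_5$.

Choose $n:=\ln^*M-C_5-1$, which is positive for $M\ge M_0$. Then $\ln^*\|v^0\|_2<\ln^*M$, so $\|v^0\|_2<M$. Since $v^1\le\dots\le v^n\le V^*-1$, we have $n_\eps(v^0)=n+j$ for some $j\ge1$. This proves (i). In case (ii), Proposition~\ref{prop:quadratic} applied to the guess $v^n$ gives $\eps\ge\exp(-C2^j)$. Hence $j\ge\log_2\ln(1/\eps)-\log_2C$.
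\end{proof}

\begin{Remark}
The upper bound involves only $\|Dv^0\|_0$. Theorem~\ref{thm:main} therefore remains true if the size of a guess is measured by its Lipschitz constant. By Corollary~\ref{cor:dense} (iii), no bound in terms of $\|v^0\|_0$ is possible.
\end{Remark}

\begin{Remark}
Assumption~\ref{A:plateau} cannot be omitted. If $\Ec$ is bounded, then \eqref{T} gives $\|v^1\|_1\le C$, and Proposition~\ref{prop:upper} (i) gives $n_\eps(v^0)\le\log_2\ln(1/\eps)+C$ for all $v^0$. An example is $d=\ell=1$, $U=[-2,2]$, $r=0$, and $b(u)=\max\{-1,\min\{u,1\}\}$. Here $\Gamma\le1$, and Assumptions~\ref{A:cone} and \ref{A:direction} hold.
\end{Remark}

\subsection{Discussion: An Action Space with a Cusp}
By Proposition~\ref{prop:upper} (i), the cone condition is not needed for convergence; see also \cite[Theorem 3.2]{MWZ} for a proof that requires no regularity in the action. We now show that it is needed for the bound $\ln^*M$. Take $d=1$, $\ell=2$, $\lambda=\rho=1$, and
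\begin{equation}\label{cusp}
\sigma=\sqrt2,\qquad r=0,\qquad b(u)=-u_1,\qquad U=\big\{u:0<u_1<1,\ 0<u_2<\exp(-e^{1/u_1})\big\}.
\end{equation}
All hypotheses of Theorem~\ref{thm:main} hold except the cone condition.

\begin{Proposition}\label{prop:cusp}
In the model \eqref{cusp}, for all large $M$,
\[
c\,\frac{\ln M}{\ln\ln M}\le N_{1/e}(M)\le C\,\frac{\ln M}{\ln\ln M}.
\]
\end{Proposition}

\begin{proof}
Here $\Ec(y)=\KL(P_y\|\nu)$, where $dP_y/d\nu$ is proportional to $e^{-yu_1}$. The optimal value is the constant $H(0)$, and \eqref{gap} becomes
\begin{equation}\label{cuspgap}
g_{n+1}-\beta_{v^n}g_{n+1}'-g_{n+1}''=\Ec(-g_n'),\qquad|\beta_{v^n}|\le1 .
\end{equation}

Step 1. We show that, for large $y>0$,
\begin{equation}\label{cuspE}
\Ec(\pm y)\le Cy/\ln y\qquad\text{and}\qquad\Ec(y)\ge cy/(\ln y)^2 .
\end{equation}
The density of $u_1$ under $\nu$ is increasing. Hence $\nu(u_1\ge1-s)\ge\nu(u_1\le s)\ge\frac s2\exp(-e^{2/s})$ for $0<s<1$, and $dP_{\pm y}/d\nu\le e^{ys}/\nu(u_1\le s)$. The choice $s=4/\ln y$ gives the upper bound.

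For the lower bound, let $s\in(0,1)$ solve $s^{-2}e^{1/s}=y/2$. Then $s\ge1/\ln y$. Under $P_y$, the density of $u_1$ is proportional to $\exp(-yt-e^{1/t})$, whose logarithmic derivative is at most $-y/2$ on $[s,1)$. So $P_y(u_1>\bar s)\le1/e$ for $\bar s:=s+2/y$. On the other hand, $\nu(u_1\le\bar s)\le C\exp(-e^{1/\bar s})$. For large $y$ we have $1/\bar s\ge1/s-1$, whence $e^{1/\bar s}\ge ys^2/(2e)\ge cy/(\ln y)^2$. Now apply \eqref{KL}.

Step 2. We prove the upper bound. By \eqref{T} and \eqref{cuspE}, for all large $S$,
\begin{equation}\label{cuspstep}
\|Dv\|_0\le S\ \Longrightarrow\ \|DTv\|_0\le CS/\ln S .
\end{equation}
Thus $t_n:=\ln\|Dv^n\|_0$, which starts at or below $\ln M$, decreases by at least $\frac14\ln\ln M$ per iteration while $t_n\ge\sqrt{\ln M}$. Afterward it decreases by at least $1$ per iteration until $t_n\le C$. Proposition~\ref{prop:upper} (i) completes this step.

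Step 3. We prove the lower bound. Fix a nonzero $\varphi\in C_c^\infty((-1,1))$ with $\varphi\ge0$ and $\|\varphi\|_2\le1$, and take $v^0=-M\varphi$. As constants do not affect the iterates, we may suppose that $g_0=M\varphi$. By \eqref{cuspstep}, $\|g_n'\|_0\le M$ for all $n$. By \eqref{D} and \eqref{weight}, $g_n+|g_n'|\le C^{n+1}Me^{-\kappa|x|}$. Hence there is $C_6\ge1$ such that, with $L:=C_6\ln M$,
\[
g_n(L)+|g_n'(L)|\le1\qquad\forall n\le\ln M .
\]
Put $k:=1/(10C_6)$, so that $e^{kL}=M^{1/10}$. Write $\langle f\rangle:=\int_{-\infty}^Le^{kx}f(x)\,dx$ and $J_n:=\langle(-g_n')^+\rangle$. Integration by parts gives
\[
k\langle g_n\rangle+\langle(g_n')^+\rangle=J_n+e^{kL}g_n(L),\qquad\langle g_n''\rangle=e^{kL}g_n'(L)-k\langle g_n'\rangle .
\]
Since $g_n\ge0$, each of $\langle g_n\rangle$, $\langle|g_n'|\rangle$, and $|\langle g_n''\rangle|$ is at most $C(J_n+M^{1/10})$ for $n\le\ln M$. By \eqref{cuspE}, $\Ec(y)\ge c(y^+-C)/(\ln M)^2$ for $|y|\le M$. Applying $\langle\cdot\rangle$ to \eqref{cuspgap}, we obtain
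\[
J_{n+1}\ge\vartheta J_n-CM^{1/10}\quad\text{for }n+1\le\ln M,\qquad\text{where }\vartheta:=c/(\ln M)^2\le1/2 .
\]
As $J_0\ge cM$, this gives $J_n\ge c\vartheta^nM-CM^{1/10}$. For $1\le n\le\ln M/(60\ln\ln M)$ and $M$ large, we have $\vartheta^n\ge M^{-1/20}$. Then $J_n\ge M^{9/10}$, and so $\|g_n'\|_0\ge kM^{4/5}$. But \eqref{interp} gives $\|g_n'\|_0\le C\|g_n\|_0^{1/3}M^{2/3}$. Therefore $\|g_n\|_0\ge cM^{2/5}>1$.
\end{proof}

\section{An Example of Optimal Consumption}\label{sec:example}
In the consumption problem of \cite[Section 5]{HWZ}, the state is the logarithm of wealth and the action is the proportion consumed. We have $d=\ell=1$, $U=[\underline c,\overline c]\subset(0,1)$, a constant $\sigma>0$, and
\[
b(u)=b_0-u,\qquad r(x,u)=\mathfrak u(ue^x).
\]
The utility $\mathfrak u(z)$ is $-e^{-\alpha z}$, $1/(1+e^{-\alpha z})$, or $\arctan(\alpha z)$, with $\alpha>0$. Assumptions~\ref{A:standing} and \ref{A:cone} are verified there, and the other two follow from Remark~\ref{rem:affine}. By Theorem~\ref{thm:main}, no fixed number of iterations serves all initial guesses in this problem.

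The experiments in \cite{HWZ}, which start from $\sin x$ and $1/(1+x^2)$, nevertheless indicate robustness. To account for this, we measure a guess by the mean oscillation of the logarithm of its gradient:
\[
\Omega(v):=\sup_{x\in\R}\ \min_{t\in\R}\big\|\ln(1+|v'|)-t\big\|_{L^2(B_1(x))}.
\]
Let $\Tc_K$ be the set of all functions $A_0+\sum_{k=1}^KA_k\sin(\mu_kx+\theta_k)$, with no restriction on the real parameters. We use the Tur\'an--Nazarov inequality \cite{Nazarov}: there is an absolute constant $A_*\ge1$ such that every sum $p(x)=\sum_{k=1}^mc_ke^{i\mu_kx}$ with real frequencies satisfies
\begin{equation}\label{TN}
\sup_I|p|\le\big(A_*\Leb(I)/\Leb(E)\big)^{m-1}\sup_E|p|
\end{equation}
for every bounded interval $I$ and every set $E\subseteq I$ of positive measure.

\begin{Proposition}\label{prop:example}
In the consumption problem, the following holds for all $0<\eps\le1/e$.
\begin{enumerate}[\normalfont(i)]
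\item For every $v^0\in\Cc^2$, $n_\eps(v^0)\le\ln^*\Omega(v^0)+\log_2\ln(1/\eps)+C$.
\item For every $K\in\N$,
\[
\ln^*K-C\le\sup_{v^0\in\Tc_K}n_\eps(v^0)\le\ln^*K+\log_2\ln(1/\eps)+C .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
Step 1. We prove (i). Let $s(u)$ be the distance from $u$ to an endpoint of $U$ at which $y\,b(u)$ is largest. Since $r$ is bounded, the ratio of $\Gamma(x,y,u)$ to $(1+|y|)e^{-|y|s(u)/\lambda}$ lies between two positive constants. In particular, $\int_U|y|s(u)\Gamma(x,y,u)\,du\le C$. Hence
\[
|\Ec(x,y)-\lambda\ln(1+|y|)|\le C .
\]
Put $\phi:=\ln(1+|Dv^0|)$ and $\Omega:=\Omega(v^0)$, and let $t_x$ be the mean of $\phi$ on $B_1(x)$. If $|x-\bar x|\le1$, the two intervals overlap in length at least $1$, so $|t_x-t_{\bar x}|\le2\Omega$. It follows that $\|\phi-t_x\|_{L^2(B_1(\bar x))}\le C(1+|x-\bar x|)\Omega$ for all $x,\bar x$.

Fix $x$. Since $G_\beta$ maps constants to constants, \eqref{T} shows that $v^1$ has the same derivative as $G_{\beta_{v^0}}[f-\lambda(\phi-t_x)]$ for some $f$ with $|f|\le C$. By \eqref{linear}, $|Dv^1(x)|\le C(1+\Omega)$. Now apply Proposition~\ref{prop:upper} (ii) to $v^1$.

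Step 2. We prove the upper bound in (ii). Let $v^0\in\Tc_K$ be nonconstant, $p:=Dv^0$, $I:=B_1(x)$, and $P:=\sup_I|p|$. By \eqref{TN} with $m=2K$, the set where $\ln(P/|p|)\ge t$ has measure at most $2A_*e^{-t/(2K)}$ in $I$. On $I$ we have
\[
0\le\ln(1+P)-\ln(1+|p|)\le\ln(P/|p|).
\]
Thus $\Omega(v^0)\le CK$, and (i) applies.

Step 3. We prove the lower bound in (ii). Given $n\in\N$, Theorem~\ref{thm:backward} with $w=V^*-3$ and $\delta=1$ provides $v$ with $T^nv\le V^*-2$ and $\ln^*\|v\|_2\le n+C$. Put $L:=K^{1/4}$, and take $\chi$ as in the proof of Proposition~\ref{prop:onestep}. Let $\hat v$ be the $4L$-periodic function that equals $\chi(x/(4L))v(x)$ on $[-2L,2L]$. Then $\hat v=v$ on $[-L,L]$ and $\|\hat v\|_2\le C\|v\|_2$. The Fej\'er mean $\tilde v\in\Tc_K$ of $\hat v$ of degree $K$ satisfies
\[
\|D\tilde v\|_0\le\|D\hat v\|_0,\qquad\|D\tilde v-D\hat v\|_0\le C\|\hat v\|_2\,L\ln(2K)/K\le C\|v\|_2K^{-1/4}.
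\]
Let $S:=C(\|v\|_2+n)$, with $C$ so large that, by \eqref{logstep}, $v$, $\tilde v$, and all their iterates have gradients bounded by $S$. Distinguishing $|x|\le L$ from $|x|>L$, we find
\[
|Dv-D\tilde v|\le CS\big(K^{-1/4}+e^{-\kappa L}\big)e^{\kappa|x|}\le CSK^{-1/4}e^{\kappa|x|}.
\]
Applying Lemma~\ref{lem:stable} $n$ times gives $|T^nv(0)-T^n\tilde v(0)|\le(CS)^{n+1}K^{-1/4}$. So $n_\eps(\tilde v)>n$ as soon as $K\ge(CS)^{4n+4}$. This threshold is at most $\exp(CS^2)$, whose iterated logarithm is at most $n+C_7$ for an integer $C_7$. Take $n=\ln^*K-C_7-1$ if this is positive. Otherwise there is nothing to prove.
\end{proof}

\begin{Remark}
The guesses $A\sin(\mu x)$ belong to $\Tc_1$. For $v^0=A/(1+x^2)$ with $A\ne0$, we have $\ln|Dv^0|=\ln(2|A|)+\ln|x|-2\ln(1+x^2)$. Since $t\mapsto\ln(1+e^t)$ is $1$-Lipschitz, $\Omega(v^0)$ is bounded independently of $A$. Hence the two guesses used in \cite{HWZ} can be multiplied by any factor, and the PIA still reaches accuracy $\eps$ within $\log_2\ln(1/\eps)+C$ iterations, with the same constant $C$.
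\end{Remark}

\appendix
\section{Derivation of Lemmas \ref{lem:linear} and \ref{lem:HJB}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Choose $c\in(0,\frac12)$ so small that $\phi(x):=1-c+c|x-x_0|^2$ satisfies $\Lc_\beta\phi\le0$ in $B_1(x_0)$, for all $x_0$ and $\beta$. Let $z\in W^{2,2d}_{\rm loc}$ be bounded with $\Lc_\beta z\ge-|f|$, and put $m:=\sup_{B_1(x_0)}z^+$. Then $z-m\phi\le0$ on $\partial B_1(x_0)$, and $\Lc_\beta(z-m\phi)\ge-|f|$ inside. The Aleksandrov maximum principle \cite[Theorem 9.1]{GT} gives
\[
z^+(x_0)\le(1-c)\sup_{B_1(x_0)}z^++C\|f\|_{L^{2d}(B_1(x_0))}.
\]
Fix $\kappa\in(0,1]$ with $(1-c)e^\kappa<1$. Multiply by $e^{-\kappa|x-x_0|}$, take the supremum over $x_0$, and absorb the first term on the right. This bounds $z^+(x)$ by the right-hand side of \eqref{linear}.

The case $f=0$ gives uniqueness and positivity. For a solution, we apply the bound to $\pm z$. The interior estimate $\|z\|_{W^{2,2d}(B_1(x))}\le C(\|z\|_{L^{2d}(B_2(x))}+\|f\|_{L^{2d}(B_2(x))})$ of \cite[Theorem 9.11]{GT} and Morrey's embedding then yield \eqref{linear}.

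For existence, solve the equation in $B_k(0)$ with zero boundary values \cite[Theorem 9.15]{GT}. The solutions are bounded by $\|f\|_0/\rho$. By the interior estimate, a subsequence converges weakly in $W^{2,2d}_{\rm loc}$ to a bounded solution as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:HJB}]
Step 1. We solve the HJB equation. By \eqref{key} with $v=w$, we have $Tw-w=G_{\beta_w}F[w]\ge0$ for $w\in\Sc$. Hence $v^n:=T^n0$ is nondecreasing for $n\ge1$. It is bounded above by $\|H(\cdot,0)\|_0/\rho$, by \eqref{T}. Then \eqref{interp} gives $\|Dv^{n+1}\|_0\le C(1+\|Dv^n\|_0)^{2/3}$, so the gradients are uniformly bounded as well.

By \eqref{linear}, $v^n$ converges in $C^1_{\rm loc}$ and weakly in $W^{2,2d}_{\rm loc}$ to a function $V$ whose $C^{1,1/2}$-norms on unit balls are uniformly bounded. Since $F[v^n]=\Dc(\cdot,Dv^n,Dv^{n-1})\to0$ locally uniformly, $F[V]=0$ almost everywhere. Schauder theory \cite[Theorems 9.19 and 6.2]{GT} gives $V\in\Cc^2$. The verification argument in the proof of \cite[Theorem 4.1]{HWZ} shows that any solution of $F=0$ in $\Cc^2$ equals $V^*$, and it uses only Assumption~\ref{A:standing}.

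Step 2. We estimate the gap. Let $w\in\Sc$, $g:=V^*-w$, and $\beta:=\beta_w$. By \eqref{key}, $V^*-Tw=G_\beta[\Dc(\cdot,DV^*,Dw)]\ge0$. So $w\le Tw\le V^*$ and $g\ge0$. We may assume $g\not\equiv0$. We have $-\Lc_{\bar\beta}g=F[w]$, where $\bar\beta:=\int_0^1H_y(\cdot,Dw+tDg)\,dt$. For an integer $k\ge2$, it follows that
\[
\Lc_\beta(g^k)=-kg^{k-1}F[w]+g^{k-2}\Big[(k-1)\rho g^2+kg(\beta-\bar\beta)\cdot Dg+\tfrac{k(k-1)}2|\sigma^\top Dg|^2\Big].
\]
Fix $k$ with $(k-1)^2\rho\eta_0\ge2k\Lambda^2$. Then the bracket is nonnegative. The positivity of $G_\beta$ gives $g^k\le k\|g\|_0^{k-1}(Tw-w)$. Since $t-t^k/k$ increases on $[0,1]$,
\[
V^*-Tw=g-(Tw-w)\le g-\frac{g^k}{k\|g\|_0^{k-1}}\le\Big(1-\frac1k\Big)\|g\|_0 .\qedhere
\]
\end{proof}

\end{document}
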